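\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of local exponential convergence\\ for rigid formations with prescribed orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Park, Anderson and Ahn showed that a distance-based gradient controller, supplemented by relative position feedback on one edge in 2-D or on two adjacent non-parallel edges in 3-D, locally stabilizes both the shape and the orientation of an infinitesimally rigid formation at an exponential rate. This paper gives a shorter, elementary proof. We differentiate the squared distance to the target configuration and complete one square on each edge. Rigidity enters through a single dimension count. The argument works in every dimension $d\ge2$, for at least $d$ agents, provided that the prescribed relative positions span at least $d-1$ dimensions. It does not need minimal rigidity, and it gives an explicit ball of attraction and an explicit decay bound for the nonlinear system.
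\end{abstract}

\noindent\textbf{Keywords:} Formation control; formation orientation; infinitesimal rigidity; exponential stability.

\section{Introduction}

\subsection{Background and motivation}

A team of mobile agents that regulates only inter-agent distances needs no common reference direction, but it cannot choose which way the resulting formation points. \citet{sun} removed this limitation by letting two agents in the plane, or three in space, also regulate relative positions in a global frame. Their main result (Theorem~3 of the arXiv version, whose numbering we use) states that if the target is infinitesimally rigid and the agents start close to it, then shape and orientation converge exponentially.

Their proof linearizes the closed loop, removes the centroid by an orthogonal change of coordinates, and invokes Lyapunov's indirect method. The required spectral information comes from a chain of lemmas. These construct bases for the null space of the rigidity matrix by means of Sylvester's rank formula, and they treat 2-D and 3-D separately. The size of the region of attraction is left unspecified. Our aim is a direct proof of the same theorem that needs none of this machinery.

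\subsection{Related work}

For shape control alone, \citet{krick} proved local stability using center manifold theory. Later arguments work with the distance errors. \citet{suttner} established a gradient inequality for the potential near infinitesimally rigid targets. \citet{theran} analyze the dynamics on the manifold of feasible squared edge lengths, and then return to the positions through a trapping lemma. \citet{marina} steer the orientation of a moving formation through one edge, assuming minimal as well as infinitesimal rigidity. A potential closely related to that of \citet{sun} appears in the position estimator of \citet{zelazo}, where infinitesimal rigidity and three non-collinear agents make the true configuration an isolated minimizer.

We work with the position error instead of the distance errors. Once the orientation is prescribed and the centroid is conserved, the limit point is known in advance, so the squared distance to it can serve as a Lyapunov function. Its derivative is an explicit quartic polynomial, which one completed square bounds in terms of the matrix that \citet{sun} study. No linearization, coordinate change, manifold argument or stability theorem is needed. The same calculation supplies the radius of attraction.

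The ingredients have precedents. \citet{zhao} use the distance to a target with the same centroid as a Lyapunov function in bearing-only control. The expansion $2a^2+3ab+b^2$ used below, and the idea of completing a square in it, appear in the analysis of phase retrieval by \citet[Section~7.6 of the arXiv version]{candes}. Counting the dimension of the trivial motions is classical \citep{asimow}. The null space statement in our Lemma~\ref{lem} is, for $d=2,3$, Lemma~5 of \citet{sun}, and we prove it afresh. Our contribution is the short proof assembled from these ideas, together with its explicit constants.

\subsection{Paper structure and notations}

Section 2 recalls the model, and Section 3 states and proves the theorem. Section 4 works out two examples, and Section 5 concludes. The one lemma is proved in the Appendix.

\emph{Notations.} Norms are Euclidean and $\otimes$ is the Kronecker product. A vector $y\in\R^{dn}$ is a stack of blocks $y_1,\dots,y_n\in\R^d$, and we write $y_{ij}=y_i-y_j$. A sum over an edge set counts each undirected edge once.

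\section{Preliminaries and problem setup}

\subsection{Graphs and rigidity}

Let $n\ge d\ge 2$. Let $\mathcal G$ be a simple undirected graph on $\{1,\dots,n\}$ with edge set $\E$, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Fix a \emph{target configuration} $\tilde p\in\R^{dn}$. Its rigidity matrix $R$ has one row per edge and is defined by
\[
(Rx)_{(i,j)}=\tilde p_{ij}^{\,T}x_{ij},\qquad (i,j)\in\E,\quad x\in\R^{dn}.
\]
The framework $(\mathcal G,\tilde p)$ is \emph{infinitesimally rigid} if $\operatorname{rank}R=dn-d(d+1)/2$, that is, if $\operatorname{null}(R)$ has dimension $d(d+1)/2$.

\subsection{Controller and problem formulation}

Choose a set $\E_o\subseteq\E$ of \emph{orientation edges}, with neighbor sets $\mathcal N_i^o$ and graph Laplacian $L_o\in\R^{n\times n}$. For agent positions $p\in\R^{dn}$, put $e_{ij}=\|p_{ij}\|^2-\|\tilde p_{ij}\|^2$. The closed-loop system of \citet{sun}, written in the global frame, is
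\begin{equation}\label{sys}
\dot p_i=-\sum_{j\in\mathcal N_i}e_{ij}\,p_{ij}-\sum_{j\in\mathcal N_i^o}(p_{ij}-\tilde p_{ij}),\qquad i=1,\dots,n .
\end{equation}
The task is to show that the distance errors $e_{ij}$ on $\E$ and the orientation errors $p_{ij}-\tilde p_{ij}$ on $\E_o$ decay exponentially when $p(0)$ is near a translate of $\tilde p$.

\section{Main result}

\subsection{Conditions on the target formation}

\begin{assumption}\label{ass}
The framework $(\mathcal G,\tilde p)$ is infinitesimally rigid, and the vectors $\tilde p_{ij}$, $(i,j)\in\E_o$, span a subspace of dimension at least $d-1$.
\end{assumption}

This covers the selection rule of \citet[Section~3.1]{sun}, which takes one nonzero edge vector in 2-D and two independent edge vectors at a common agent in 3-D. Here the orientation edges need not be adjacent, and there may be more of them.

The matrix $\F=R^TR+L_o\otimes I_d$ is nonzero and positive semidefinite, with quadratic form
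\begin{equation}\label{form}
x^T\F x=\sum_{\E}(\tilde p_{ij}^{\,T}x_{ij})^2+\sum_{\E_o}\|x_{ij}\|^2 .
\end{equation}
Let $\gamma$ be its smallest positive eigenvalue, and set $\rho=\sqrt{\gamma/(5\Delta)}$.

\subsection{Convergence analysis}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $q$ be the translate of $\tilde p$ that has the same centroid as $p(0)$. If $r_0:=\|p(0)-q\|<\rho$, then the solution of \eqref{sys} exists for all $t\ge0$ and
\begin{equation}\label{bound}
\|p(t)-q\|\le\frac{r_0}{\sqrt{1-r_0^2/\rho^2}}\;e^{-\gamma t}.
\end{equation}
In particular, all distance errors and orientation errors are $O(e^{-\gamma t})$.
\end{theorem}

Among the translates of $\tilde p$, the configuration $q$ is the nearest to $p(0)$. The theorem therefore applies whenever $p(0)$ is at distance less than $\rho$ from any translate of the target. Assumption~\ref{ass} is used only through the following lemma, proved in the Appendix.

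\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, $\operatorname{null}(\F)=\{x: x_1=\dots=x_n\}$. Consequently $x^T\F x\ge\gamma\|x\|^2$ whenever $\sum_i x_i=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $x=p-q$ and $W=\|x\|^2$, so that $p_{ij}=\tilde p_{ij}+x_{ij}$. Each edge contributes opposite velocities to its two endpoints in \eqref{sys}. Hence $\sum_i x_i$ keeps its initial value $0$, and
\begin{equation}\label{dW}
\tfrac12\dot W=\sum_i x_i^T\dot p_i=-\sum_{\E}e_{ij}\,p_{ij}^Tx_{ij}-\sum_{\E_o}\|x_{ij}\|^2 .
\end{equation}
On a given edge, write $a=\tilde p_{ij}^{\,T}x_{ij}$ and $b=\|x_{ij}\|^2$. Then $e_{ij}=2a+b$ and $p_{ij}^Tx_{ij}=a+b$, so
\begin{equation}\label{square}
e_{ij}\,p_{ij}^Tx_{ij}=2a^2+3ab+b^2=a^2+\left(a+\tfrac32b\right)^2-\tfrac54b^2\ \ge\ a^2-\tfrac54b^2 .
\end{equation}
Since $b\le2\|x_i\|^2+2\|x_j\|^2$, we have $b\le2W$ on every edge and $\sum_\E b\le2\Delta W$. Thus $\sum_\E b^2\le4\Delta W^2$. Substituting \eqref{square} into \eqref{dW}, and using \eqref{form} and Lemma~\ref{lem}, we obtain
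\begin{equation}\label{logistic}
\tfrac12\dot W\le-x^T\F x+5\Delta W^2\le-\gamma W\left(1-W/\rho^2\right).
\end{equation}

So $W$ cannot increase while it is below $\rho^2$. It therefore stays at most $r_0^2$, and the solution, being bounded, exists for all $t\ge0$. By \eqref{logistic}, the function $U=W/(\rho^2-W)$ satisfies
\[
\dot U=\frac{\rho^2\dot W}{(\rho^2-W)^2}\le-2\gamma U .
\]
Hence $W(t)\le\rho^2U(t)\le\rho^2U(0)e^{-2\gamma t}$, which is \eqref{bound}. The last assertion follows because $p_{ij}-\tilde p_{ij}=x_{ij}$ and $e_{ij}=2a+b$.
\end{proof}

\begin{remark}
The exponent $\gamma$ is the one that \citet{sun} state for the linearized system, and \eqref{bound} establishes it for the nonlinear system. The exact Jacobian of \eqref{sys} at $q$ is $-(\F+R^TR)$. (Their arXiv version takes $\partial e/\partial p$ to be $R$ instead of $2R$, which does not affect stability.) The decay rate of this Jacobian also follows from our calculation.

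Let $\lambda\ge\gamma$ be the smallest positive eigenvalue of $\F+R^TR$, a matrix with the same null space as $\F$. Bound \eqref{square} from below by $2a^2-3|a|b$, and note that $|a|\le\|\tilde p_{ij}\|\sqrt{2W}$. This gives
\[
\tfrac12\dot W\le-\big(\lambda-c\sqrt W\big)W,\qquad c=6\sqrt2\,\Delta\max_\E\|\tilde p_{ij}\| .
\]
By \eqref{bound}, $\sqrt W$ is integrable on $[0,\infty)$. Integrating the inequality gives $\|p(t)-q\|=O(e^{-\lambda t})$ for every $r_0<\rho$.
\end{remark}

\section{Illustrative examples}

We first compute the constants for an equilateral triangle with unit sides in the plane. Center it at the origin, with $\tilde p_{12}=(1,0)^T$ and $\E_o=\{(1,2)\}$. Every $x$ with $\sum_ix_i=0$ can be written as
\[
x_i=\begin{bmatrix}\alpha+\beta&\sigma-\omega\\ \sigma+\omega&\alpha-\beta\end{bmatrix}\tilde p_i ,
\]
and then $\|x\|^2=\alpha^2+\beta^2+\sigma^2+\omega^2$ and
\[
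x^T\F x=3\alpha^2+\tfrac32(\beta^2+\sigma^2)+(\alpha+\beta)^2+(\sigma+\omega)^2 .
\]
This form splits into two $2\times2$ blocks, with eigenvalues $9/2,\,2$ and $3,\,1/2$. Thus $\gamma=1/2$ and $\Delta=2$, and Theorem~\ref{thm} applies whenever $r_0<1/\sqrt{20}\approx0.22$.

The second example shows that closeness to the target must include its orientation. Take two agents in the plane, joined by an orientation edge with $\tilde p_{12}=(5/2,0)^T$. Assumption~\ref{ass} holds. The line $p_{12}=(z,0)^T$ is invariant, and on it
\[
\dot z=-2\left(z-\tfrac52\right)(z+2)\left(z+\tfrac12\right).
\]
The initial value $z=-5/2$ has the correct shape but the reverse orientation, and its solution converges to the incorrect equilibrium $z=-2$.

\section{Conclusion}

Under Assumption~\ref{ass}, the local exponential convergence theorem of \citet{sun} follows from a dimension count and the scalar inequality \eqref{square}. The proof is the same in all dimensions $d\ge2$ and allows redundant edges. It also gives the radius of attraction $\sqrt{\gamma/(5\Delta)}$, which we do not claim is optimal.

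\section*{Appendix: proof of Lemma~\ref{lem}}

For a skew-symmetric $S\in\R^{d\times d}$ and $v\in\R^d$, let $\Phi(S,v)\in\R^{dn}$ have blocks $S\tilde p_i+v$. Then $\Phi(S,v)_{ij}=S\tilde p_{ij}$. Since $u^TSu=0$ for all $u$, the linear map $\Phi$ takes values in $\operatorname{null}(R)$. Moreover,
\begin{equation}\label{star}
\Phi(S,v)_{ij}=0\ \text{ for all }(i,j)\in\E_o\quad\Longrightarrow\quad S=0 .
\end{equation}
Indeed, such an $S$ vanishes on a subspace of dimension $d-1$, so its rank is at most one, and a real skew-symmetric matrix has even rank.

We use \eqref{star} twice. First, $\Phi(S,v)=0$ forces $S=0$ and then $v=0$, so $\Phi$ is injective. Its domain has dimension $d(d+1)/2=\dim\operatorname{null}(R)$, so $\Phi$ maps onto $\operatorname{null}(R)$.

Second, suppose $\F x=0$. By \eqref{form}, $Rx=0$ and $x_{ij}=0$ on $\E_o$. Hence $x=\Phi(S,v)$ for some $(S,v)$, and \eqref{star} gives $S=0$. So all blocks of $x$ equal $v$. Conversely, \eqref{form} vanishes on vectors with equal blocks, so they lie in $\operatorname{null}(\F)$.

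The orthogonal complement of this null space is $\{x:\sum_ix_i=0\}$, and the inequality follows by diagonalizing $\F$. \qed

\end{document}
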